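\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\B}[1]{\mathbf{#1}}
\DeclareMathOperator{\SID}{SID}
\DeclareMathOperator{\doo}{do}

\title{Structural Intervention Distance with Hidden Variables\\ and Joint Interventions in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structural intervention distance (SID) counts the intervention distributions that an estimated causal graph gets wrong. Peters and B\"uhlmann characterize these errors graphically for fully observed DAGs, single-node interventions and parent adjustment. We remove all three restrictions. The true graph may have hidden variables, the estimate may be any acyclic directed mixed graph, treatments and outcomes may be sets, and effects are computed by the complete ID algorithm. Whether the resulting formula is correct in the nonparametric model of the true graph can be decided in randomized time polynomial in the number of nodes. This holds although the formula, even after all cancellations, can be exponentially large. The test is a graphical reduction with polynomially many steps, carried out on a compressed representation. It is deterministic for adjustment, front-door and truncated factorization formulas.
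\end{abstract}

\section{Introduction}
Suppose that data come from a causal DAG $\G$, some of whose nodes are hidden, and that a structure learning method returns a graph $\HH$. We would like to know which intervention distributions come out right when they are computed from $\HH$. \citet{PB} answer this for parent adjustment in fully observed DAGs, and they leave hidden variables and multiple interventions as future work. In both cases an identifiable effect may have no valid adjustment set, so more general formulas must be checked. With hidden variables, these are nested quotients of sums that can be too long to write down. We show that they can nevertheless be checked in randomized polynomial time (Theorem~\ref{thm:main}). No relation between $\G$ and $\HH$ is assumed; in particular, they need not share a causal order.

We write $\B V$ for the nodes of $\G$, hidden ones included, and $p=|\B V|$. A \emph{model} consists of finite state spaces of arbitrary sizes and strictly positive kernels $\theta_v(x_v\mid x_{\B{PA}_v})$, $v\in\B V$. Marginals of $\prod_v\theta_v$ are denoted by $p(\cdot)$. Every node counts as its own ancestor and descendant. An acyclic directed mixed graph (ADMG) has directed and bidirected edges and no directed cycle; its \emph{districts} are the components of its bidirected part. If the truth is given as an ADMG, we replace each bidirected edge by a hidden common parent.

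Sections~\ref{sec:old} and~\ref{sec:id} recall the SID and the ID algorithm. Section~\ref{sec:main} contains the extended distance and the main result, and Section~\ref{sec:imp} explains the computation. The proofs are collected in the appendices.

\subsection{Structural Intervention Distance}\label{sec:old}
Let $\G$ and $\HH$ be DAGs without hidden nodes, and let $\B Z$ be the parent set of $i$ in $\HH$. Parent adjustment predicts the distribution of $X_j$ under $\doo(x_i)$ by $p(x_j)$ if $j\in\B Z$, and by $\sum_{x_{\B Z}}p(x_j\mid x_i,x_{\B Z})p(x_{\B Z})$ otherwise. The SID counts the pairs $(i,j)$ for which this fails for some distribution that is Markov with respect to $\G$. Its characterization rests on the adjustment criterion of \citet{SVR}.

\begin{proposition}[\citealp{PB}]\label{prop:old}
If $j\in\B Z$, the pair $(i,j)$ is counted exactly when $j$ is a descendant of $i$ in $\G$. If $j\notin\B Z$, it is counted exactly when, in $\G$, the set $\B Z$ leaves a non-directed path from $i$ to $j$ open or contains a descendant of a node other than $i$ on a directed path from $i$ to $j$.
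\end{proposition}

\citet{HWW} evaluate this criterion for all pairs in time $O(p^3)$ and treat other adjustment sets. They observe that any identification strategy gives a distance once its formulas can be verified. A complete criterion is also available for front-door formulas \citep{FD}. For general formulas we know of three approaches. \citet{LK} compare ADMGs by symbolic simplification; this takes super-exponential time and is not guaranteed to recognize equal expressions. \citet{FHW} give a verifier that is almost surely correct relative to a parametric family, and leave the nonparametric problem open. \citet{Tikka} gives a fast nonparametric test that is sufficient but not necessary.

\subsection{Intervention Distributions and Their Identification}\label{sec:id}
Let $\B I$ and $\B J$ be disjoint sets of observed nodes, and let $\B A$ be the ancestors of $\B J$ after $\B I$ has been removed from $\G$. The true intervention distribution is
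\begin{equation}\label{eq:target}
p_\G(x_{\B J}\mid\doo(x_{\B I}))=\sum_{x_{\B A\setminus\B J}}\ \prod_{v\in\B A}\theta_v(x_v\mid x_{\B{PA}_v}).
\end{equation}

We describe a formula by the steps that produce it. Number the observed nodes $1,\dots,n$ in any order. A \emph{run} starts with $Q_0=1$ and $Q_k=p(x_1,\dots,x_k)$, and with all nodes \emph{active}. Each step takes an active node $u$, makes it inactive, and updates all $Q_k$ with $k\ge u$ simultaneously in one of two ways:
\[
\text{\emph{marginalize} }u:\quad Q_k\leftarrow\sum_{x_u}Q_k,
\qquad\qquad
\text{\emph{fix} }u:\quad Q_k\leftarrow Q_k\,\frac{Q_{u-1}}{Q_u}.
\]
By induction, $Q_k$ depends only on those of $x_1,\dots,x_k$ that have not been marginalized, and
\begin{equation}\label{eq:kernel}
\sum_{x_k}Q_k=Q_{k-1}\ \text{ if $k$ is active},\qquad Q_k=Q_{k-1}\ \text{ otherwise}.
\end{equation}

\begin{definition}[Plan]
A \emph{plan} for $(\B I,\B J)$ consists of one numbering and several runs. Their final active sets $\B D_1,\B D_2,\dots$ are nonempty and disjoint, and the union $\B D$ contains $\B J$ and avoids $\B I$. The formula of the plan is
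\begin{equation}\label{eq:plan}
\sum_{x_{\B D\setminus\B J}}\ \prod_l Q_n^{(l)},
\end{equation}
where $Q_n^{(l)}$ is the final $Q_n$ of run $l$.
\end{definition}

The ID algorithm \citep{TP} turns an ADMG $\HH$ into a plan. It uses a topological order of $\HH$. The set $\B D$ consists of the ancestors of $\B J$ after $\B I$ has been removed from $\HH$, and the $\B D_l$ are the districts of the subgraph on $\B D$. Run $l$ works in the subgraph on its active nodes. It alternately marginalizes the non-ancestors of $\B D_l$ and fixes the nodes outside the district containing $\B D_l$. The algorithm fails if a run gets stuck before its active set is $\B D_l$. This happens exactly when the effect is not identifiable in $\HH$; otherwise \eqref{eq:plan} identifies it \citep{HV,SP}.

Adjustment formulas, including those of Section~\ref{sec:old}, also come from plans. So do the front-door formula and the truncated factorization of a DAG. For example, a run that marginalizes everything except a node and some of its predecessors, and then fixes these predecessors, returns a conditional density.

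\section{The Distance with Hidden Variables and Joint Interventions}\label{sec:main}
\subsection{Motivation and Definition}
A formula can be correct even though the graph it came from misrepresents the variables involved.

\begin{example}\label{ex:small}
Let $\G$ have the edges $A\to B\leftarrow C\to X$, and let $\HH$ have the edges $A\to B\to C$. In both graphs, a fifth node $Y$ has parents $B,C,X$. Parent adjustment in $\HH$ gets the effect of $X$ on $Y$ wrong, since it misses the confounder $C$. The truncated factorization of $\HH$ gives
\begin{equation}\label{eq:example}
\sum_{a,b,c}p(a)\,p(b\mid a)\,\frac{p(b,c)}{p(b)}\,p(y\mid b,c,x).
\end{equation}
This is correct in $\G$, because the sum over $a$ produces a factor $p(b)$ that cancels the denominator. For a joint intervention on $A$ and $X$, the factor $p(a)$ and the sum over $a$ are absent. We will see that the prediction is then wrong.
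\end{example}

\begin{definition}[Extended SID]\label{def:sid}
A plan is \emph{correct in $\G$} if \eqref{eq:plan} equals \eqref{eq:target} in every model of $\G$, for all values of the free variables. Let $\HH$ be an ADMG on the observed nodes, with a chosen topological order. The query $(\B I,\B J)$ is \emph{falsely inferred} if the ID algorithm on $\HH$ returns a plan that is not correct in $\G$, or fails although the effect is identifiable in $\G$. For a list $\mathcal Q$ of queries, $\SID_{\mathcal Q}(\G,\HH)$ is the number of falsely inferred members of $\mathcal Q$.
\end{definition}

The treatment of failure follows \citet{HWW}. One may instead drop the queries that are not identifiable in $\G$, as \citet{PB} suggest. Either way, identifiability is decided in polynomial time by running the ID algorithm on the latent projection of $\G$. The difficulty lies in checking a plan.

\subsection{An Equivalent Formulation}
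We draw expressions in the kernels $\theta_v$ as hypergraphs. The following notions are defined together, by recursion on the nesting of denominators.

A \emph{network} $\Gamma$ has finitely many vertices, each with a \emph{sort} in $\B V$. One vertex of each sort is \emph{free} and the others are \emph{bound}. It also has a finite multiset of hyperedges, which we call edges. Each edge has a \emph{type}, each type has a \emph{scope} contained in $\B V$, and an edge contains one vertex of every sort in its scope. There are two kinds of edges.
\begin{itemize}
\item An \emph{entry} of type $v$ has scope $\{v\}\cup\B{PA}_v$ and stands for $\theta_v$. Its vertex of sort $v$ is its \emph{head}.
\item A \emph{marker} of type $B^{-1}$ stands for the reciprocal of a previously constructed atom $B$, as defined below. It has the scope of $B$. Isomorphic atoms give the same type.
\end{itemize}
The scope of a network consists of the sorts of those free vertices that lie on an edge. Its \emph{value} is the product of its edges, summed over the states of its bound vertices. Isomorphisms preserve sorts and types and fix the free vertices. We multiply networks by gluing them along their free vertices. To \emph{bind} $v$, we declare the free vertex of sort $v$ bound and supply a new one; this sums the value over $x_v$.

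Let $C$ be a nonempty connected set of bound vertices. Its boundary $\partial C$ consists of the other vertices on edges that meet $C$. If these have distinct sorts, $\Gamma[C]$ denotes the network formed by $C$ and these edges, with $\partial C$ regarded as free. We use two deletion rules.
\begin{itemize}
\item[(R1)] If a bound vertex is the head of an entry and lies on no other edge, delete the vertex and the entry.
\item[(R2)] Delete a marker of type $B^{-1}$ together with a copy of $B$ on the same vertices. If $B$ is an entry, a copy is a parallel entry of that type. Otherwise it is a set $C$, with its edges, such that $\Gamma[C]\cong B$ and $\partial C$ is the vertex set of the marker.
\end{itemize}
Both rules preserve the value; the first is the barren node removal of \citet{Shachter}. A network is \emph{reduced} if neither applies. Its \emph{blocks} are then the networks $\Gamma[C]$ for the components $C$ of its bound vertices. Its \emph{parts} are its blocks and its edges without bound vertices. An \emph{atom} is a block or a single entry on free vertices. We need the following tool, proved in Appendix~\ref{app:unique}.

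\begin{lemma}\label{lem:unique}
Two reduced networks that have the same value in every model are isomorphic.
\end{lemma}

Without division and normalization, statements of this kind go back to \citet{Lovasz}; see also \citet{CV}. Our proof adapts the counting of automorphisms modulo a prime used by \citet{FJ}.

A run can be carried out on networks $E_k$ with values $Q_k$. Initially, $E_k$ has one entry for each $v\in\B V$ on one vertex of each sort, with all sorts outside $\{1,\dots,k\}$ bound. We reduce the networks at the start and after every step. To marginalize $u$, we bind $u$ in $E_k$ for $k\ge u$. To fix $u$, we take the parts of $E_u$ whose scope contains $u$. We call them the \emph{divisors} of this step and denote their product by $N$. They are atoms, because the markers in $E_u$ have scopes within $\{1,\dots,u-1\}$. For $k\ge u$, we multiply $E_k$ by a copy of $N$ with $u$ bound, and by one marker for each divisor. This is the right update, since $Q_{u-1}/Q_u=(\sum_{x_u}N)/N$.

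The \emph{network of the plan} is obtained by multiplying the final networks $E_n$ of its runs, binding $\B D\setminus\B J$ and reducing. The \emph{target network} is the one written in \eqref{eq:target}.

\begin{theorem}\label{thm:main}
Let $\G$ be a DAG with $p$ nodes, some of which may be hidden, and consider any plan for a query $(\B I,\B J)$.
\begin{itemize}
\item[(i)] The plan is correct in $\G$ if and only if its network is isomorphic to the target network. The construction takes at most $2p^4$ deletions, in whatever order the rules are applied.
\item[(ii)] Correctness can be decided with error probability at most $\delta$ in time polynomial in $p$ and $\log(1/\delta)$.
\item[(iii)] If the fixing steps in each run are consecutive, correctness can be decided in deterministic polynomial time. This covers adjustment, front-door and truncated factorization formulas.
\end{itemize}
\end{theorem}

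Appendix~\ref{app:main} contains the proof. Proposition~\ref{prop:old} settles the case of parent adjustment with no hidden nodes and $|\B I|=|\B J|=1$. Applying the theorem to each query gives the following.

\begin{corollary}
For every DAG $\G$ with hidden nodes and every ADMG $\HH$, the distance $\SID_{\mathcal Q}(\G,\HH)$ can be computed exactly, with probability at least $1-\delta$, in time polynomial in $p$, $|\mathcal Q|$ and $\log(1/\delta)$.
\end{corollary}

In Example~\ref{ex:small}, formula \eqref{eq:example} leads to the network
\[
\sum_{a,a',b,c,c'}
\frac{\theta_A(a)\theta_C(c')\theta_B(b\mid a,c')\cdot\theta_A(a')\theta_C(c)\theta_B(b\mid a',c)\theta_Y(y\mid b,c,x)}
{\sum_{a'',c''}\theta_A(a'')\theta_C(c'')\theta_B(b\mid a'',c'')},
\]
whose denominator is a marker on $b$. Rule (R2) deletes it together with $\{a,c'\}$ and leaves the target. For the joint intervention, $a$ is free and $\theta_A(a)$ is absent. No rule applies and the marker remains, so that prediction is wrong.

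\subsection{Properties}
Part (ii) of Theorem~\ref{thm:main} cannot be obtained by writing the networks out.

\begin{example}\label{ex:large}
Let $\G$ be the complete DAG with order $w_m,\dots,w_1,z_0,u_1,z_1,\dots,u_m,z_m$. Let $\HH$ have the edges $w_{i+1}\to u_i$ for $i<m$, and $u_i\to z_i$ and $u_i\leftrightarrow w_i\leftrightarrow z_0\leftrightarrow z_i$ for $1\le i\le m$. For the effect of all $u_i$ on all $z_i$, the ID algorithm has one run. It marginalizes $w_1$, fixes $u_1$, marginalizes $w_2$, and so on.

We claim that after $w_i$ is marginalized, each $E_k$ with $k\ge z_{i-1}$ has one block $B_k$, with $2^{i-1}$ vertices of sort $w_1$. This is clear for $i=1$. For $k\ge z_i$, fixing $u_i$ adds the block $B_{z_{i-1}}$ and a marker for $B_{u_i}$. Nothing cancels, since the three scopes differ. Binding $w_{i+1}$ joins the two blocks. The new bound vertex cannot be deleted: it lies on several edges, and no divisor so far has a bound vertex of its sort. This proves the claim. The network of the plan thus has $2^m$ vertices of sort $w_1$, where $p=3m+1$.
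\end{example}

Despite their size, these networks can be taken apart in few steps, and they have a simple local structure.

\begin{proposition}\label{prop:structure}
The construction of the network of a plan takes at most $2p^4$ deletions. Moreover, at any time during a run, each $E_k$ has the following properties.
\begin{itemize}
\item[(a)] If the active nodes among $1,\dots,k$ are bound, it reduces to the empty network in at most $2p^2$ deletions.
\item[(b)] If the run has not marginalized $v$, the edges at a bound vertex of sort $v$ are entries of distinct types.
\item[(c)] A marker that has a bound vertex has one that lies on no other marker of the same type.
\end{itemize}
\end{proposition}

We prove this in Appendix~\ref{app:structure} by counting the contents of a denominator negatively.

\section{Implementation}\label{sec:imp}
We store networks with shared subexpressions. A \emph{symbol} is an entry type, a marker type, or a \emph{sum symbol} $\sum_{x_v}\Pi$, where $\Pi$ is a multiset of earlier symbols that all have $v$ in their scope. A network is stored as a multiset of symbols, with multiplicities in binary. Candidates for a deletion can be found by bottom-up connectivity computations, as for the hierarchical graphs of \citet{LW}. The obstacle is the condition $\Gamma[C]\cong B$ in (R2), where both sides can be exponentially large.

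We turn this condition into linear algebra. For a real vector $\mu$ indexed by the edges of a network, let $\varphi_\mu(x)=\sum_{f\ni x}\mu(f)$ be its \emph{flux} at the vertex $x$. We use three kinds of symmetric nonnegative matrices, called \emph{generators}:
\begin{itemize}
\item for a type $t$, $P_t$ is the projection onto the edges of type $t$;
\item for a sort $v$, $(A_v\mu)(f)=\varphi_\mu(x)$ if $f$ has a bound vertex $x$ of sort $v$, and $(A_v\mu)(f)=0$ otherwise;
\item for a marker type $t$, $(R_t\mu)(f)$ is the sum of $\varphi_\mu(x)$ over the bound vertices $x$ of $f$ that lie on no edge of type $t$.
\end{itemize}
A \emph{word of length $r$} is a formal product $g_r^{k_r}\cdots g_1^{k_1}$ of generators with arbitrary exponents $k_i\ge0$. Let $\W_r$ be the linear span of these words. Its elements can be evaluated in any network. We write $\B 1$ for the all-ones vector.

\begin{proposition}\label{prop:span}
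In every divisor that is a block, the vectors $w\B 1$ with $w\in\W_{14p^3}$ span the whole edge space.
\end{proposition}

This is the main step, and we prove it in Appendix~\ref{app:span}. It is a controllability property in the sense of \citet{Kalman}: words of polynomial length distinguish exponentially many edges. Third moments of the vectors $w\B 1$ then determine the divisor, by an argument familiar from the uniqueness of three-way decompositions \citep{Kruskal}. Their generating function has a small arithmetic circuit, which gives the following result (Appendix~\ref{app:test}).

\begin{proposition}\label{prop:test}
Let $B$ be a divisor. Let $T$ be a network without isolated bound vertices, given by a list of vertices and symbols attached to them. Whether $T\cong B$ can be decided in randomized time polynomial in $p$ and the length of the stored descriptions.
\end{proposition}

\section{Conclusions}
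The errors of an estimated causal graph remain decidable in polynomial time, with randomization, when one allows hidden variables and joint interventions and replaces parent adjustment by a complete identification method. The answer refers to the nonparametric model and depends only on the graphs and the chosen order. The deletion rules use only normalization and the interchange of nonnegative sums. A correct plan is therefore also correct for positive densities on general spaces, provided the integrals involved are finite.

We have not implemented the algorithm, and the degree of the polynomial is large. We do not know whether randomization can be avoided in general. Our proof also uses one order for all steps of a plan, as the ID algorithm does. It does not cover the arbitrary fixing sequences of \citet{RERS}, nor bounds over equivalence classes of estimates.

\appendix
\section{Proof of Lemma~\ref{lem:unique}}\label{app:unique}
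A deletion either takes place inside one component of bound vertices or removes a marker on free vertices together with its atom. Hence reduced networks correspond to finitely supported assignments of integer exponents to atoms, with negative exponents recorded by markers. By subtracting exponents, it suffices to show that a reduced network $\Gamma$ with at least one part does not always have value one.

Define the \emph{size} of a network as its number of bound vertices and edges plus, for each marker, the size of its atom. Let $\sigma$ be the size of $\Gamma$, and choose a prime $q>2\sigma$. For a reduced network $A$ of size at most $\sigma$, define its \emph{expansion} $\hat A$ recursively: each class of $k\ge1$ parallel markers of type $B^{-1}$ is replaced by $q-k$ copies of $\hat B$, glued along the vertices of these markers. Only entries remain. By induction, the expansion of a block has the same scope, its bound vertices are connected, and every edge meets them.

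\paragraph{Step 1: the expansion determines the atom.}
Let $A$ be a block with bound vertices $S$. A \emph{cell} of $\hat A$ is the set of bound vertices of one copy that replaces a marker of $A$, if this set is nonempty. Cells partition the bound vertices outside $S$. They are connected and pairwise non-adjacent.

Call two connected sets of bound vertices \emph{twins} if they have the same boundary and are isomorphic, with their edges, by a map fixing this boundary. Distinct twins are disjoint, since they are components of the bound vertices outside the boundary. A set is \emph{repeated} if it has more than $\sigma$ twins, itself included. We show by induction on size, for atoms of size at most $\sigma$:
\begin{itemize}
\item[(1)] for a block $A$, a bound vertex of $\hat A$ lies in $S$ exactly when it lies in no repeated set;
\item[(2)] $\hat A\cong\hat A'$ implies $A\cong A'$.
\end{itemize}

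Every cell is repeated. Suppose that a repeated set $C$ meets $S$. As $|S|\le\sigma$, some twin $C'$ avoids $S$. It lies in one cell $K$, belonging to a marker $m$ of type $B^{-1}$, and so $\partial C\subseteq K\cup\partial K$.

If $C'\ne K$, then $\partial C$ contains a vertex of $K$, so $C$ meets $K\cup\partial K$. Since $C$ is connected and meets $S$, it meets $\partial K$. Another cell $K'$ of the same class of markers is then adjacent to $C$ and disjoint from $\partial C$. Thus $K'\subseteq C$ and $|C|\ge|K|>|C'|$, a contradiction.

If $C'=K$, then $\partial C$ meets no cell. A cell therefore lies in $C$ if its boundary meets $C\cap S$, and avoids $C$ otherwise. It follows that $C\cap S$ is connected in $A$, and that $A[C\cap S]$ has expansion $\hat A[C]\cong\hat B$. The network $A[C\cap S]$ is a block, and it is smaller than $A$ because it omits $m$. By (2) it is isomorphic to $B$. Then (R2) applies to $A$, a contradiction. This proves (1).

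Statement (2) is clear for entries. For blocks, (1) shows that an isomorphism maps $S$ to $S'$, and hence cells to cells. By induction it preserves the atoms of the cells. Finally, a multiplicity at most $\sigma$ comes from entries, and a multiplicity $q-k>\sigma$ comes from $k$ markers. This recovers $A$ and proves (2).

\paragraph{Step 2: $q$ does not divide $|\mathrm{Aut}(\hat\Gamma)|$.}
Automorphisms act on both vertices and edges. Let $\alpha$ be an automorphism of the expansion of a block with $\alpha^q=\mathrm{id}$. By Step 1 it preserves $S$, and it fixes $S$ pointwise as $|S|<q$. It then permutes each class of parallel entries that meet no cell, and the cells of each class of parallel markers. Each class has fewer than $q$ members, so all members are fixed. By induction, $\alpha$ is the identity. The same argument applies to $\hat\Gamma$, with the expanded copies of its blocks treated as cells. The claim follows from Cauchy's theorem.

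\paragraph{Step 3: a model in which the value is not one.}
A block without edges is a single vertex, and its value is the number of states. If $\Gamma$ involves only such atoms, distinct primes as state space sizes give a value different from one. Otherwise we omit these atoms from $\hat\Gamma$; they will have value one in the ring below.

Let the state space of $v$ contain the vertices of sort $v$ in $\hat\Gamma$ and a new state $*_e$ for each entry $e$ of type $v$. Pad it to a size congruent to $1$ modulo $q$. Let $\Lambda=\mathbb F_q[\varepsilon_e]/(\varepsilon_e^2)$, with one variable for each edge of $\hat\Gamma$, and let $\mathfrak m$ be its maximal ideal. Every $z\in1+\mathfrak m$ satisfies $z^q=1$. Put
\[
\rho\big(\theta_v(a\mid b)\big)=1+\sum_e\varepsilon_e\big(1[a=\mathrm{head}(e)]-1[a=*_e]\big),
\]
where $e$ ranges over the entries of type $v$ whose other vertices are $b$. Summing over $a$ gives $1$. So $\rho$ is a homomorphism to $\Lambda$ from
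\[
\mathcal P=\mathbb Z[\theta]\big/\big(\textstyle\sum_a\theta_v(a\mid b)-1\big),
\]
which is a polynomial ring. It extends to the localization of $\mathcal P$ at the prime ideal $\rho^{-1}(\mathfrak m)$.

Each sum over a state space has $1$ term modulo $q$. By induction, the value of every atom is therefore a unit of this localization, with image in $1+\mathfrak m$. Since $z^{-k}=z^{q-k}$ there, $\Gamma$ and $\hat\Gamma$ have the same image. Suppose that $\Gamma$ has value one for all positive kernels. These form an open subset of the parameter space, so the value is one as a rational function, and the image of $\hat\Gamma$ is $1$.

Assign to each free vertex itself as its state, and consider the coefficient of $\prod_e\varepsilon_e$ in this image. There are as many factors as variables. A contribution thus consists of an assignment $\psi$ of states and a permutation $\pi$ of the edges, where $e$ supplies $\varepsilon_{\pi(e)}$. Then $\pi$ preserves types, $\psi$ maps the non-head vertices of $e$ to those of $\pi(e)$, and it maps the head of $e$ to the head of $\pi(e)$ or to $*_{\pi(e)}$.

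In the last case, the head is bound and lies on no other edge. This is impossible: (R1) applies to no atom, and a vertex on a marker has at least two edges after expansion. So $\psi$ maps the vertices on edges onto themselves, and $(\psi,\pi)$ is an automorphism. Each automorphism contributes $1$. The coefficient is thus $|\mathrm{Aut}(\hat\Gamma)|$, which is nonzero in $\mathbb F_q$, a contradiction. \qed

\section{Proof of Proposition~\ref{prop:structure}}\label{app:structure}
A marker is created on free vertices. When $u$ is fixed, the free vertex $u$ lies on no marker of $E_u$, so binding it in the copy of $N$ does not affect markers. Hence
\begin{equation}\label{eq:marker}
\text{every bound vertex of a marker has a sort that the run has marginalized.}
\end{equation}

\paragraph{Part (b).}
For an entry type $t$, define recursively
\[
\Delta_t(x)=\#\{\text{entries of type $t$ at }x\}-\sum_{\text{markers }B^{-1}\text{ at }x}\Delta_t^B(x),
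\]
where $\Delta^B_t(x)$ is evaluated in $B$ at the free vertex with the sort of $x$. We claim that $\Delta_t(x)\le1$ throughout the run. This holds initially. Binding and (R2) leave it unchanged at the remaining vertices, and (R1) cannot increase it. When $u$ is fixed, the copy of $N$ and the new markers cancel at every free vertex other than $u$. At $u$, the markers subtract a nonnegative number. Each new bound vertex copies a vertex of $E_u$ with all its edges. This proves the claim.

A vertex on no marker therefore has entries of distinct types, and (b) follows from \eqref{eq:marker}. Applied to the free vertex $u$ of $E_u$, the claim also shows that a step has at most $p$ divisors and that they are pairwise non-isomorphic.

\paragraph{Part (c).}
The markers created by fixing $u$ have $u$ as the largest element of their scope. So within a run each marker type is created once, and further markers of that type arise only by copying. Let $v$ be the first sort in its scope that the run marginalizes. A copied marker lies in a block of $N$ and thus has a bound vertex. By \eqref{eq:marker}, $v$ has then been marginalized, so the vertex of sort $v$ is bound and is replaced by a new one in the copy. By induction, distinct markers of this type in $E_k$ never share their vertex of sort $v$. As just noted, that vertex is bound whenever the marker has any bound vertex.

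\paragraph{Part (a) and the number of deletions.}
Define recursively
\[
\chi(\Gamma)=\#\{\text{entries of }\Gamma\}+\sum_{\text{markers }B^{-1}}\big(1-\chi(B)\big).
\]
This is additive under products and unchanged by binding. Every deletion lowers it by exactly one. Initially $\chi(E_k)=p$. A fixing step raises it by at most the number of divisors, because a divisor and its marker together contribute one. The initial value and all increases therefore total at most $p+p^2\le2p^2$.

By \eqref{eq:kernel}, binding the active nodes among $1,\dots,k$ in $E_k$ gives value one. By Lemma~\ref{lem:unique}, every maximal sequence of deletions then ends in the empty network, after exactly $\chi(E_k)$ steps. This proves (a) and shows that $\chi(E_k)\ge0$ at all times.

The product of the runs is a product of conditional densities, one for each $k\in\B D$ given earlier variables. It sums to one over $x_{\B D}$, so $\chi$ also stays nonnegative in the final reduction. There are at most $p$ runs with at most $p$ networks each, which gives the total of $2p^4$. \qed

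\medskip\noindent
No isolated bound vertex occurs in any of these networks. Indeed, every divisor has an edge, so no rule could delete such a vertex on the way to the empty network.

\section{Proof of Proposition~\ref{prop:span}}\label{app:span}
Let $d_j=j(10p^2+4)$. We prove the following by induction on $j$.
\begin{quote}
Let the block $B$ be a divisor of the $j$th fixing step of a run. For every nonzero vector $\lambda$ on its edges, there is $w\in\W_{d_j}$ such that $w\lambda$ has exactly one nonzero coordinate.
\end{quote}
This suffices. It gives $\B 1^{\top}w\lambda\ne0$, and transposition only reverses words. So no nonzero $\lambda$ is orthogonal to $\W_{d_j}\B 1$, and $d_j\le14p^3$.

Let $\Gamma=E_u$ be the reduced network of which $B$ is a block. We extend $\lambda$ by zero and let the generators act on $\Gamma$; they preserve the vectors supported on $B$. Suppose that no $w$ as above exists. We will show that $\lambda=0$.

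Call an edge $f$ \emph{$r$-silent} if $(w\lambda)(f)=0$ for all $w\in\W_r$. The words ``free'' and ``bound'' refer to $\Gamma$. For $1\le r\le d_j-3$ we have two facts.
\begin{itemize}
\item[(F1)] If a bound vertex $x$ lies on an $r$-silent edge $f$, then $\varphi_{w\lambda}(x)=0$ for all $w\in\W_{r-1}$.
\item[(F2)] Let $f$ be an edge of type $t$ at a free vertex $x$. If all other edges of type $t$ at $x$ are $r$-silent, so is $f$.
\end{itemize}
Let $v$ be the sort of $x$. In (F1), the flux equals $(A_vw\lambda)(f)$. In (F2), $v$ has not been marginalized. By Proposition~\ref{prop:structure}(b), $P_t-P_tA_vP_t$ is then the projection onto the edges of type $t$ at $x$. For $w\in\W_r$, it maps $w\lambda$ to a vector supported on $f$, which is zero by our assumption.

We follow the at most $2p^2$ deletions of Proposition~\ref{prop:structure}(a). We claim that after $i$ of them all deleted edges are $(d_j-3-5i)$-silent. Since every edge is eventually deleted, this gives $\lambda=0$. Assume the claim for $i$, put $r=d_j-3-5i$, and consider the next deletion. Note that $r-5\ge d_{j-1}+1$.

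\paragraph{Rule (R1).}
Let $f$ be the entry and $x$ its head. All other edges at $x$ have been deleted. If $x$ is free, (F2) applies. If $x$ is bound, there is such an edge, because $\Gamma$ is reduced. Then (F1) shows that $f$ is $(r-1)$-silent.

\paragraph{Rule (R2).}
Let $m$ be the marker and $t=(B')^{-1}$ its type. Here $B'$ is a divisor of an earlier step of the run. It is a block, since $\Gamma$ has no entry parallel to its own marker. Let $C$ be the deleted vertex set, and let $T\cong B'$ be the copy formed by the remaining edges that meet $C$. It has no edge of type $t$.

Call $x\in C$ \emph{exposed} if it is free or lies on a previously deleted edge. Some vertex is exposed, as otherwise (R2) would apply to $\Gamma$. We have
\begin{equation}\label{eq:exposed}
\sum_{f\in T,\ f\ni x}(w\lambda)(f)=0\qquad\text{for exposed $x$ and }w\in\W_{r-1}.
\end{equation}
For bound $x$, this follows from (F1). For free $x$, its sort had not been marginalized when $B'$ was formed. By Proposition~\ref{prop:structure}(b) applied to $B'$, the edges of $T$ at $x$ have distinct types. Each is then $r$-silent by (F2).

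\emph{The marker is $(r-4)$-silent.} This is trivial if $m$ is not in $B$. Otherwise, Proposition~\ref{prop:structure}(c) gives a bound vertex $c$ of $m$ that lies on no other edge of type $t$. Let $v$ be its sort. Take $\mu\in\W_{r-4}\lambda$ and put
\[
\nu_k=R_t^kA_vP_t\mu\in\W_{r-1}\lambda\qquad(k\ge0).
\]
These vectors, like $\mu$, vanish on deleted edges. All edges of type $t$ that meet $C$ have been deleted, and $c$ is the only vertex of sort $v$ in $\partial C$. So on $T$, the vector $\nu_0$ equals $\mu(m)$ on the edges at $c$ and zero elsewhere.

The vertices of $\partial C$ lie on $m$ and are ignored by $R_t$. Hence $\nu_{k+1}|_T$ arises from $\nu_k|_T$ by a fixed nonnegative matrix. Its entry is positive for any two edges that share an unexposed vertex of $C$. Follow a shortest path through $C$ from an edge of $T$ at $c$ to an exposed vertex $x$. For a suitable $k$, the sum \eqref{eq:exposed} for $\nu_k$ at $x$ is then a positive multiple of $\mu(m)$. Thus $\mu(m)=0$.

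\emph{The copy evolves on its own.} For $w\in\W_{r-5}$, let $w_T$ be its evaluation in the block $T$, where $C$ is bound and $\partial C$ is free. Then
\begin{equation}\label{eq:restrict}
(w\lambda)|_T=w_T(\lambda|_T).
\end{equation}
To check this for a word, apply one generator at a time. Every intermediate vector lies in $\W_{r-5}\lambda$. Projections commute with restriction, and the other generators add up fluxes at vertices of three kinds.
\begin{itemize}
\item A vertex of $\partial C$ contributes nothing in $T$. In $\Gamma$ it is free or has zero flux, by (F1) applied to $m$.
\item An exposed vertex has zero flux in $T$ by \eqref{eq:exposed}. In $\Gamma$ it is free or has zero flux by (F1).
\item An unexposed vertex of $C$ is bound in both networks and has the same edges in both.
\end{itemize}
This proves \eqref{eq:restrict}.

\emph{The copy is $(r-5)$-silent.} Suppose that $\lambda|_T\ne0$. By induction on $j$, some $w\in\W_{d_{j-1}}$ makes $w_T(\lambda|_T)$ nonzero on exactly one edge. In $T$, the matrix $R_t$ uses all bound vertices, and these are connected. So for some $k$, the vector $(R_t^kw)_T(\lambda|_T)$ has nonzero flux at an exposed vertex. As $d_{j-1}+1\le r-5$, this contradicts \eqref{eq:exposed} and \eqref{eq:restrict}. Hence $\lambda|_T=0$, and by \eqref{eq:restrict} all edges of $T$ are $(r-5)$-silent. This completes both inductions. \qed

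\section{Proof of Proposition~\ref{prop:test}}\label{app:test}
The case of an entry is trivial, so let $B$ be a block. Put $L=14p^3+1$, and use the generators for all sorts and for all types in $B$ or $T$. Introduce indeterminates $z^a_{i,g}$ for $a\in\{1,2,3\}$, $1\le i\le L$ and each generator $g$. In either network, define
\[
h^a_0=\B 1,\qquad
h^a_i=\Big(\mathrm{Id}-\sum_g z^a_{i,g}\,g\Big)^{-1}h^a_{i-1},\qquad
\Psi=\sum_f h^1_L(f)\,h^2_L(f)\,h^3_L(f).
\]

\paragraph{The rational function $\Psi$ decides isomorphism.}
Isomorphic networks have the same $\Psi$. Conversely, suppose that $\Psi_B=\Psi_T$. In the power series of $h^a_L$, the coefficient of $\prod_i(z^a_{i,g_i})^{k_i}$ is $g_L^{k_L}\cdots g_1^{k_1}\B 1$. So the moments
\[
\sum_f(w_1\B 1)(f)\,(w_2\B 1)(f)\,(w_3\B 1)(f),\qquad w_1,w_2,w_3\in\W_L,
\]
agree in $B$ and $T$. Taking all $w_a$ to be the identity shows that the numbers of edges agree. Taking $w_3$ to be the identity shows that inner products agree. By Proposition~\ref{prop:span}, the rule $w_B\B 1\mapsto w_T\B 1$ therefore defines an orthogonal map $U$ from one edge space onto the other.

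Since $U$ also preserves third moments, it preserves coordinatewise products. It thus maps minimal idempotents to minimal idempotents, so it is a bijection of edges. It intertwines every generator $g$, because $\W_{L-1}\B 1$ spans the edge space of $B$ and $g\W_{L-1}\subseteq\W_L$. The matrices $P_t$ record the types. The matrices $A_v$ record which edges have a bound vertex of sort $v$ and which edges share it. Hence $U$ induces an isomorphism.

\paragraph{The function $\Psi$ has a small circuit.}
For an edge $f$ of type $t$, the defining equations read
\[
(1-z^a_{i,P_t})\,h^a_i(f)=h^a_{i-1}(f)+\sum_{x\in f}y^a_i(x),\qquad
y^a_i(x)=c^a_i(x)\,\varphi_{h^a_i}(x).
\]
Here $c^a_i(x)=0$ for free $x$. For a bound vertex of sort $v$, it is $z^a_{i,A_v}$ plus the sum of $z^a_{i,R_{t'}}$ over the marker types $t'$ absent at $x$. All edges at a bound vertex lie below the sum symbol that binds it. So $c^a_i(x)$ depends only on that symbol and can be found bottom-up.

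For each symbol, regard the at most $3Lp$ values $y^a_i(x)$ at its free vertices as parameters. We store its contributions to the fluxes at these vertices, which are affine in the parameters. We also store its contribution to $\Psi$, which has degree at most three in them. These are polynomially many coefficients.

For an edge they come from the first equation. For a product they add. For a sum symbol, we solve the second equation for the $3L$ values at the newly bound vertex and substitute. The matrix of this system is the identity at $z=0$, so elimination never divides by the zero function. Listed bound vertices of $T$ are eliminated in the same way. Finally we set the parameters at free vertices to zero.

This gives arithmetic circuits of polynomial size for $\Psi_B$ and $\Psi_T$. By carrying numerators and denominators, their equality becomes the question whether a division-free circuit over $\mathbb Z$ computes the zero polynomial. That question is decidable in randomized polynomial time \citep{Schwartz,IM}. \qed

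\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\paragraph{Part (i).}
The network of the plan has value \eqref{eq:plan}. The target network is reduced, since it has no marker and every node of $\B A\setminus\B J$ has a child in $\B A$. The statement follows from Lemma~\ref{lem:unique} and Proposition~\ref{prop:structure}.

\paragraph{Part (ii).}
We carry out the construction on symbols, and we never alter a symbol once it is created. The bound vertices of a sum symbol are connected, and all its edges meet them. The top-level symbols of a reduced network are therefore its parts.

To bind $v$, we collect the top-level symbols with $v$ in their scope under one new sum symbol. A fixing step needs one sum symbol and at most $p$ marker types. We compare each new divisor with all earlier ones, from all runs, by Proposition~\ref{prop:test}, so that isomorphic divisors receive the same type. With markers regarded as leaves, sum symbols are nested to depth at most $3p$: at most $p$ levels each come from the initial networks, the run and the final sum. A fixing step at most doubles the largest number of edges and adds $p$. Multiplicities thus have $O(p)$ bits.

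To \emph{open} one occurrence of a sum symbol means to list its bound vertex and its factors explicitly. We now show how to find a deletion whenever one exists.

For (R1), we count bottom-up the edges at the vertex of each sum symbol occurring in the network. If there is only one, we open the path down to it and check its type and head.

For (R2), note that every factor stands directly under the innermost sum that binds one of its free vertices, or at top level if there is none. A marker and a parallel entry therefore belong to the same multiset. Now consider a marker of type $t$ and a copy on a set $C$. Adjacent bound vertices belong to nested sums. So $C$ has a vertex $s$ whose sum occurrence $X$ contains all of $C$. There are two cases.

If no vertex of $\partial C$ is bound in $X$, the copy is all of $X$. The marker again belongs to the same multiset. We find all these deletions by comparing pairs of symbols in each multiset, using Proposition~\ref{prop:test}.

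Otherwise the marker lies inside $X$. Call a vertex \emph{blocked} if it lies on an edge of type $t$. Then $C$ is the component of $s$ among the unblocked bound vertices of $X$. It is thus determined by the symbol $X$ and the type $t$, and we try all such pairs. For a given $t$, we compute two tables bottom-up for every symbol: which pairs of its free vertices are joined through unblocked bound vertices, and which of its free vertices reach a blocked bound vertex in this way.

Starting with $X$, we keep opening occurrences in which some vertex of $\partial C$ is bound. The tables tell us which listed vertices belong to $C$ and which occurrences must be opened. If the deletion exists, then $|\partial C|\le p$, so we may give up after $3p^2$ openings. When the process ends, each unopened occurrence has either all or none of its bound vertices in $C$. The boundary is now listed, and so is any marker on exactly these vertices. If there is one of type $t$, we test the copy by Proposition~\ref{prop:test}.

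To perform a deletion, we also open a path from the top level to one occurrence of the symbol concerned. We remove the deleted factors and vertices, and rebuild the opened sums from the inside out. Each remaining sum keeps the factors that contain its vertex and passes the others outward. A factor passed outward does not have the sort of that sum in its scope, so all vertices keep their meaning. This creates $O(p^2)$ symbols and does not increase the depth.

By part (i), there are at most $2p^4$ deletions. The number of symbols, the length of their descriptions and the number of isomorphism tests are therefore polynomial in $p$. At the end we count the edges. If there are more than $p$, the plan is not correct. Otherwise we write the network out and compare it with the target, which uses at most one vertex of each sort. Repeating the randomized tests makes the total error probability at most $\delta$. We stop if an erroneous test causes the time bound to be exceeded.

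\paragraph{Part (iii).}
Before the first fixing step, each $E_k$ uses at most one vertex of each sort. Fixing $u$ and reducing does not change the parts of $E_k$ that have an active node $k>u$ in their scope. If the fixing steps are consecutive, every divisor therefore uses at most one vertex of each sort and has at most $p$ edges. All isomorphism tests can then be done like the final comparison, without randomization. \qed

\end{document}
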